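# Limits of Iterative Merging with Packet-Splitting in Cooperative Data Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative merging algorithm for cooperative data exchange may have to join many coalitions of clients in a single step. We ask whether packet-splitting removes this need. Packets are cut into pieces, the pieces are sorted in advance into classes, and each class is merged and coded separately, with at most $k$ coalitions joined per step. We construct $K$-client systems in which every such scheme achieves at most a fraction $4/5+\varepsilon$ of the optimal coding gain, even when $k=c_\varepsilon K$. We also show that the worst-case ratio of the best such sum-rate to the minimum sum-rate is $1+\Theta(1/k)$. A constant fraction of the gain can be lost when every packet is held by four clients, whereas nothing is lost, already for $k=2$, when every packet is held by at most three. Finally, $k=2$ retains an absolute constant fraction of the gain in every system, so the loss cannot be made unbounded.

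## I. Introduction

In cooperative data exchange (CDE), $K$ clients each hold some of $L$ packets and broadcast until everyone holds all of them [2]. Uncoded transmission has sum-rate $L$. We call the amount by which a scheme improves on $L$ its *coding gain*. The minimum sum-rate is well understood [3]–[5], and splitting packets lowers it by less than one transmission [3].

Ding, Kennedy and Sadeghi [1] approach the problem from the bottom up. Their iterative merging (IM) algorithm repeatedly joins coalitions that can afford *local recovery*, that is, learning all packets held within the new coalition. It tries pairs first, then triples, and so on, so it is attractive when the merges are small. The affordable coalitions were later characterized under the name successive omniscience [6], and nested sequences of them can be computed efficiently [7]. These results do not bound the size of a merge.

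Packet-splitting offers a way to keep merges small, because different pieces can follow different merging orders. If each packet is held by two clients, packing spanning trees is optimal [8], and each tree needs only pairwise merges. Mukherjee, Chatterjee and Sethi [9] obtain optimal packings by stars for complete uniform hypergraphs and for certain 3-uniform hypergraphs, and they ask for a suitable generalization of spanning trees. Stars also need only pairwise merges. These two papers are the closest earlier work. They concern secret key rates, which equal coding gains in this model [4].

This paper bounds what can be achieved by any packing of classes that admit small merges. The classes are fixed before merging starts and are coded separately. Every coalition must pass the affordability test of IM, stated in Section II. Let $g^\circ$ be the optimal gain and $g_k$ the best gain with at most $k$ coalitions per merge. We prove the following.

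* There are arbitrarily large systems with $g_k\le(4/5+\varepsilon)g^\circ$ for all $k\le c_\varepsilon K$ (Theorem IV.2).
* The worst-case ratio of sum-rates lies between $1+1/(36k)$ and $1+1/(k-1)$ (Theorem IV.3). The upper bound needs only one class, so splitting does not improve the order of the penalty.
* A constant loss with $k$ linear in $K$ occurs with four holders per packet (Theorem IV.4). With at most three holders, $g_2=g^\circ$ (Theorem V.1).
* Every system has $g_2\ge g^\circ/466$ (Theorem V.3).

## II. System Model and Problem Statement

Let $\mathcal K$ be the set of $K\ge2$ clients and $\mathcal P$ the set of $L$ packets. Client $j$ holds $\mathcal H_j\subseteq\mathcal P$, and every packet has a holder. A set $X$ of clients *holds* $\mathcal H_X=\bigcup_{j\in X}\mathcal H_j$.

A *class* is a vector $y\in\mathbb R_{\ge0}^{\mathcal P}$, where $y_p$ is the fraction of packet $p$ assigned to it. We write $y(A)=\sum_{p\in A}y_p$. Let $\mathcal F$ be a family of disjoint nonempty client sets, and let $n_{\mathcal F}(p)$ count the members that hold $p$. For a target gain $\lambda\ge0$, define the *overlap* and the *slack*
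$$
\sigma_y(\mathcal F)=\sum_p y_p\,(n_{\mathcal F}(p)-1)^+,\qquad 
\Delta(\mathcal F)=\sigma_y(\mathcal F)-\lambda(|\mathcal F|-1).
$$
A client set $S$ is *$\lambda$-connected* under $y$ if every partition of $S$ has nonnegative slack.

With packet-splitting, the minimum sum-rate for local recovery in $S$ is [4], [5]
$$
\alpha^\circ_S=|\mathcal H_S|-\min_{\mathcal W}\frac{\sigma_{\mathbf 1}(\mathcal W)}{|\mathcal W|-1},
$$
where $\mathcal W$ ranges over partitions of $S$ into at least two parts. Put $\alpha^\circ=\alpha^\circ_{\mathcal K}$ and $g^\circ=L-\alpha^\circ$. Without splitting, the minimum sum-rate is $\lceil\alpha^\circ\rceil$ [3].

For $y=\mathbf 1$ and $\lambda=L-\alpha$, the set $S$ is $\lambda$-connected exactly when
$$
\alpha^\circ_S+L-|\mathcal H_S|\le\alpha. \tag{1}
$$
This is the affordability test of [1], with equality allowed, and it is the condition of [6]. It is necessary if $S$ is to achieve local recovery from its own transmissions within a total budget $\alpha$, since the other clients must still supply $L-|\mathcal H_S|$ packets. We use (1) as the definition of a permitted coalition. We do not require disjoint coalitions to ignore each other's transmissions.

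The pair $(y,\lambda)$ is *$k$-mergeable* if the singletons can be merged into $\mathcal K$ by steps that each join at most $k$ current coalitions into a $\lambda$-connected one. The last merge counts as a step. Since $\mathcal K$ is then $\lambda$-connected, the class can be delivered with sum-rate $y(\mathcal P)-\lambda$. For $k\ge2$, define
$$
g_k=\max\Big\{\sum_i\lambda_i:\ \sum_i y^i\le\mathbf 1,\ \text{each }(y^i,\lambda_i)\text{ is $k$-mergeable}\Big\},
\qquad \alpha_k=L-g_k .
$$
Unassigned pieces are sent uncoded. Each of the finitely many merging orders defines a rational polyhedral cone, so the maximum is attained with finitely many pieces. Clearly $g_2\le g_3\le\dots\le g_K=g^\circ$. The problem is to compare $g_k$ with $g^\circ$, and $\alpha_k$ with $\alpha^\circ$.

## III. Mergeable Coalitions

The overlap increases when sets or has-sets are enlarged. Also, if $\mathcal W'$ is obtained from $\mathcal W$ by fusing a subfamily $\mathcal F$, then
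$$
\Delta(\mathcal W)=\Delta(\mathcal W')+\Delta(\mathcal F). \tag{2}
$$
These two facts give the following lemmas, which are proved in Appendix A.

**Lemma III.1.** *Let $\mathcal F$ be a family of at least two disjoint $\lambda$-connected sets with $\Delta(\mathcal F)\ge0$, and suppose no proper subfamily of at least two sets has nonnegative slack. Then $\bigcup\mathcal F$ is $\lambda$-connected. In particular, two such sets can be merged if they share weight at least $\lambda$.*

**Lemma III.2.** *Consider two systems with the same packets. Suppose $\varphi$ maps the clients of the first onto those of the second, with $\mathcal H_j\subseteq\mathcal H'_{\varphi(j)}$ for all $j$. If $(y,\lambda)$ is $k$-mergeable in the first system, it is $k$-mergeable in the second.*

**Proposition III.3.** *Every system has $\alpha_k\le\frac{k}{k-1}\alpha^\circ$. One class suffices.*

*Proof:* Put $y=\mathbf 1$ and $\lambda=L-\frac{k}{k-1}\alpha^\circ$. We may assume $\lambda>0$. Every client holds at least $g^\circ$ packets, so any $k$ coalitions have overlap at least $kg^\circ-L=(k-1)\lambda$. By Lemma III.1, some of them can be merged. When at most $k$ coalitions remain, they can all be merged, because $\lambda\le g^\circ$. ∎

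## IV. Losses of Bounded Merging

All our counterexamples are built from a simple $d$-regular, $d$-edge-connected graph $(U,E)$ with $d$ even and $|U|=n$. The packets are the edges. Each vertex $u$ is a *core client* holding its incident edges. We add at least one *listener*. Each listener holds exactly $d/2$ edges incident with a single vertex.

A partition of $U$ into $t\ge2$ parts is crossed by at least $td/2$ edges, so $U$ is $(d/2)$-connected under $\mathbf 1$. The listeners can be added one at a time by Lemma III.1. No larger gain is possible, since a listener holds only $d/2$ packets. Hence
$$
g^\circ=d/2=L/n. \tag{3}
$$
This is an integer, so the optimal sum-rate needs no splitting at all.

The listeners force every class to spread its weight over many edges. Any merging order must pass through coalitions of intermediate size, and these can use only the weight inside them. Looking at an intermediate stage is familiar from width lower bounds for resolution [10]. For a partition $\mathcal Q$ of $U$, let $\delta(\mathcal Q)$ be the set of edges between different parts.

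**Lemma IV.1.** *Let $(y,1)$ be $k$-mergeable and let $1\le m<n$ be an integer. Every listener holds $y$-weight at least $1$. Moreover, $U$ has a partition $\mathcal Q$ with the following properties.*

1. *Every part has at most $m$ vertices.*
2. *Some at most $k$ parts together contain more than $m$ vertices, and all other parts are singletons. In particular, $n-|\mathcal Q|\ge m+1-k$.*
3. *$y(E)\ge n-|\mathcal Q|+y(\delta(\mathcal Q))$.*

*If every such $y$ satisfies $y(E)\ge Mn$, then $g_k\le g^\circ/M$.*

*Proof:* The partition that separates a listener from all other clients gives the first claim.

Map each listener to its vertex. By Lemma III.2, $(y,1)$ is $k$-mergeable on the core alone. Take the first merge that creates a coalition $S$ with more than $m$ vertices. Let $\mathcal Q$ consist of the coalitions joined in that merge and the singletons outside $S$. Each $X\in\mathcal Q$ is $1$-connected. Applying this to the partition of $X$ into singletons shows that the edges inside $X$ weigh at least $|X|-1$. Summing over $X$ gives property 3.

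Finally, by scaling, a class of gain $\lambda_i$ has total weight at least $\lambda_iMn$. The classes together weigh at most $L=ng^\circ$. ∎

Suppose there is a listener for *every* set of $d/2$ edges at a vertex. By averaging, any $h\ge d/2$ edges at one vertex then weigh at least $2h/d$. Let $h(u)$ be the number of edges of $\delta(\mathcal Q)$ at $u$. Each edge has two ends, so
$$
y(\delta(\mathcal Q))\ \ge\sum_{u:\,h(u)\ge d/2}\frac{h(u)}{d}. \tag{4}
$$

**Theorem IV.2.** *For every $\varepsilon>0$ there are $c_\varepsilon>0$ and systems with arbitrarily large $K$ such that $g_k\le(4/5+\varepsilon)g^\circ$ for all $2\le k\le c_\varepsilon K$.*

*Proof:* Fix a small $\eta\in(0,1/8)$. Choose $d\ge4/\eta^3$ such that $d-1$ is a prime congruent to $1$ modulo $4$. By [11], there are arbitrarily large simple $d$-regular graphs in which every adjacency eigenvalue other than the largest has absolute value at most $\mu=2\sqrt{d-1}$. Take one with $n\ge1/\eta$.

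This graph is $d$-edge-connected. A nonempty set $X$ with $|X|\le d$ is left by at least $|X|(d+1-|X|)\ge d$ edges. A set with $d<|X|\le n/2$ is left by at least $(d-\mu)|X|/2\ge d$ edges.

Add all possible listeners, so that $K=n\big(1+\binom d{d/2}\big)$. Let $k\le\eta n$, and apply Lemma IV.1 with $m=\lfloor(1/2-\eta)n\rfloor$.

Let $d_X(u)$ be the number of neighbors of $u$ in $X$. The eigenvalue bound gives
$$
\sum_{u\in U}\big(d_X(u)-d|X|/n\big)^2\le\mu^2|X|.
$$
Call $u\in X\in\mathcal Q$ *atypical* if $d_X(u)>d|X|/n+\eta d$. Summing over $X$ shows that at most $\mu^2n/(\eta d)^2\le\eta n$ vertices are atypical. Every other $u\in X$ has
$$h(u)\ge d(1-|X|/n-\eta)\ge d/2.$$
Property 3 and (4) therefore give
$$
y(E)\ge n+\sum_{X\in\mathcal Q}\Big[|X|\Big(1-\frac{|X|}{n}\Big)-1\Big]-2\eta n .
$$
For $a=|X|$ we have $a+1\le n/2$, and the bracket equals
$$
(a-1)\Big(1-\frac{a+1}{n}\Big)-\frac1n\ \ge\ \frac{a-1}{2}-\frac1n .
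$$
Also $\sum_X(|X|-1)=n-|\mathcal Q|\ge(1/2-2\eta)n$. Hence
$$y(E)\ge(5/4-3\eta)n-1\ge(5/4-4\eta)n.$$
By Lemma IV.1, $g_k\le g^\circ/(5/4-4\eta)$. It remains to take $\eta$ small enough and $c_\varepsilon=\eta/\big(1+\binom d{d/2}\big)$. ∎

In these large sparse systems the gain is a small part of $L$. A dense core turns the loss of gain into a loss of sum-rate.

**Theorem IV.3.** *For every $k\ge2$, the supremum over all systems with $\alpha^\circ>0$ satisfies*
$$
1+\frac1{36k}\ \le\ \sup\frac{\alpha_k}{\alpha^\circ}\ \le\ 1+\frac1{k-1}.
$$

*Proof:* The upper bound is Proposition III.3. For the lower bound, take the complete graph on $n=4k+1$ vertices with all possible listeners. Apply Lemma IV.1 with $m=2k+1$.

A vertex $u\in X\in\mathcal Q$ has $h(u)=n-|X|\ge2k=d/2$. Therefore
$$
y(E)\ge\sum_{X\in\mathcal Q}\Big[|X|-1+\frac{|X|(n-|X|)}{n-1}\Big]
=n+\sum_{X\in\mathcal Q}\frac{(|X|-1)(n-1-|X|)}{n-1}.
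$$
Here $n-1-|X|\ge2k-1$ and $\sum_X(|X|-1)\ge k+2$. The last sum is thus at least
$$\frac{(k+2)(2k-1)}{4k}\ge\frac{k+1}{2}\ge\frac n8.$$
It follows that $g_k\le\frac89g^\circ$. By (3), $\alpha^\circ=4kg^\circ$, so
$$\frac{\alpha_k}{\alpha^\circ}=1+\frac{g^\circ-g_k}{\alpha^\circ}\ge1+\frac1{36k}.\qquad ∎$$

The two constructions above give each packet many holders. Four are enough for a constant loss.

**Theorem IV.4.** *There are arbitrarily large systems in which every packet has exactly four holders, $g^\circ=2$, and $g_k\le\frac{200}{201}g^\circ$ for all $2\le k\le K/600$.*

*Proof:* By [12], there are arbitrarily large connected simple cubic bipartite graphs $\Gamma$ with second largest eigenvalue at most $2\sqrt2$. Let the core be the line graph of $\Gamma$. It is $4$-regular, and its $2n$ edges are partitioned into triangles, one for each vertex of $\Gamma$.

Let $\partial X$ be the number of core edges leaving a nonempty proper set $X$. It is twice the number of vertices of $\Gamma$ incident with both $X$ and its complement. A connected cubic bipartite graph has no cut vertex, so $\partial X\ge4$. The second largest eigenvalue of the core is at most $1+2\sqrt2$. Hence, for $|X|\le n/2$,
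$$
\partial X\ge(3-2\sqrt2)\,|X|/2\ge|X|/12 .
$$

For each triangle in the partition, add three listeners, one for each pair of its edges. Then $K=3n$, and each packet is held by two core clients and two listeners. By (3), $g^\circ=2$.

Apply Lemma IV.1 with $m=\lfloor n/2\rfloor$. Any two edges of one of these triangles weigh at least $1$, so all three weigh at least $3/2$. Each triangle has zero, two or three edges in $\delta(\mathcal Q)$. Thus $y(\delta(\mathcal Q))\ge|\delta(\mathcal Q)|/2$, and
$$
y(E)\ge n+\sum_{X\in\mathcal Q}\Big(\frac{\partial X}{4}-1\Big).
$$
Singletons contribute zero. The at most $k$ parts in property 2 contribute at least $n/96-k$, which exceeds $n/200$ when $k\le n/200$. Lemma IV.1 completes the proof. ∎

A connected hypergraph with unit weights is $2$-mergeable with gain $1$. A star, meaning a class held entirely by one client, is $2$-mergeable with its optimal gain. The three lower bounds therefore apply to every packing of such classes, including the packings of [8], [9].

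## V. Pairwise Merging with Packet-Splitting

We now show that neither the number four nor the constant order of the loss can be improved.

### A. Packets with at Most Three Holders

**Theorem V.1.** *If every packet has at most three holders, then $g_2=g^\circ$.*

The proof is in Appendix B. It writes an optimal solution as an average of vertices of a polytope, and shows that the tight sets at each vertex contain a binary merging order.

### B. Arbitrary Has-sets

Two simpler ways of merging lose unbounded factors.

**Example V.2.** (a) *One class.* Let every pair of clients share one packet, held by nobody else. Then $g^\circ=K/2$. A first merge of $t\le k$ clients requires $\binom t2\ge\lambda(t-1)$, so a single class has gain at most $k/2$.

(b) *One growing coalition per class.* Let client $0$ hold $p_1,\dots,p_{2m}$. For each $m$-subset $A$ of the indices, add a group of clients $(A,i)$, $i\in A$. Client $(A,i)$ holds $p_i$ and $m$ further packets common and private to its group. Lemma III.1 gives $g^\circ\ge m=\Theta(\log K)$.

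Suppose a class of gain $\lambda$ grows a single coalition by one client at a time. In every group but at most one, the first member $(A,i)$ to join can share only $p_i$ with the coalition, so $y_{p_i}\ge\lambda$. At least $m$ of the $2m$ packets therefore have weight at least $\lambda$. All such classes together have gain at most $2$.

Splitting combined with growing many coalitions at once, as IM does, avoids both losses.

**Theorem V.3.** *Every system has $g_2\ge g^\circ/466$.*

Assume $g^\circ>0$ and put $x=\mathbf 1/g^\circ$. In the rest of this section, *weight* means $x$-weight. Every nonempty proper set of clients shares weight at least $1$ with its complement.

**Lemma V.4.** *For all positive prices $c\in\mathbb R^{\mathcal P}$ and all $R_0>0$, there is $Z\subseteq\mathcal P$ such that $(4x+\mathbf 1_Z,1)$ is $2$-mergeable and*
$$c(Z)\le462\,c\cdot x+11KR_0.$$

*Proof of Theorem V.3:* We use the standard passage from a rounding bound to a packing [13]. Let $C$ be the convex hull of the vectors $4x+\mathbf 1_Z$ that are $2$-mergeable with gain $1$, plus the nonnegative orthant. Letting $R_0\to0$ in Lemma V.4 gives $\min_{y\in C}c\cdot y\le466\,c\cdot x$ for all $c>0$, and by continuity for all $c\ge0$. By separation, $466x\in C$. Scaling the corresponding convex combination by $g^\circ/466$ gives classes of total gain $g^\circ/466$ whose sum is at most $\mathbf 1$. ∎

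We prove Lemma V.4 with a procedure that *buys* the packets of $Z$. By Lemma III.1, two coalitions can be merged if they share a bought packet or share weight at least $1/4$. The use of growing balls to pay for purchases comes from node-weighted Steiner algorithms, such as [14]. Here the merges that need no purchase let us avoid their logarithmic loss.

A *path* is a sequence of current coalitions with a shared packet chosen for each consecutive pair. Its length is the total price of these packets. Let $\operatorname{dist}$ be the resulting distance. For a packet $p$, let $\operatorname{dist}(X,p)$ be the distance from $X$ to the nearest coalition holding $p$. Buying a path allows its coalitions to be merged by pairwise steps.

Each coalition $X$ has a *radius* $R(X)\in\{R_0,3R_0,9R_0,\dots\}$, initially $R_0$. It is *supported* if it holds packets of weight at least $3/4$ that are also held by coalitions of strictly larger radius. A coalition of maximum radius is never supported.

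While more than one coalition remains, choose an unsupported coalition $D$ of smallest radius $\rho$ and run a *phase*. Call $p$ *expensive* if $c_p>\rho$. An absorbing coalition keeps its identity and its radius.

**Phase for $D$.** Repeatedly apply the first applicable rule.

1. If $D$ is supported or is the only coalition, end the phase.
2. If $D$ holds expensive packets of weight at least $1$, raise $R(D)$ to $3\rho$ and end the phase.
3. If another coalition of radius at least $\rho$ is within distance $5\rho$, let $Y$ be a nearest one. Buy a shortest path to $Y$, let $Y$ absorb its coalitions, and end the phase.
4. If a coalition of radius less than $\rho$ shares weight at least $1/4$ with $D$, let $D$ absorb it.
5. If a coalition within distance $2\rho$ holds expensive packets of weight at least $1/4$ that $D$ does not hold, buy a shortest path to it and let $D$ absorb the coalitions on the path.
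6. Otherwise, raise $R(D)$ to $3\rho$ and end the phase.

*Proof of Lemma V.4:* No coalition absorbs one of larger radius. Hence a supported coalition stays supported until it is absorbed, and $\rho$ never decreases from phase to phase. During a phase, all radii are therefore at most $3\rho$, and all coalitions of radius less than $\rho$ are supported.

*Cost of a phase.* Each use of Rule 5 costs at most $2\rho$ and adds weight at least $1/4$ to the expensive packets of $D$. After four uses, Rule 1 or Rule 2 ends the phase. A phase thus costs at most $\max\{8\rho,\,6\rho+5\rho\}=11\rho$. Each coalition has at most one phase at each radius, so
$$
c(Z)\le11KR_0+33\sum_{\text{raises}}\rho, \tag{5}
$$
where $\rho$ is the radius before the raise.

*Raises by Rule 2.* The coalition $D$ is unsupported. So it holds expensive packets of weight more than $1/4$ that no coalition of radius greater than $\rho$ holds. Charge $4x_p\rho$ to each such packet $p$. After the raise, $p$ always has a holder of radius greater than $\rho$. It is therefore charged at most once for each value $\rho<c_p$, and these values sum to at most $3c_p/2$. The raises by Rule 2 have $\sum\rho\le6\,c\cdot x$.

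*Raises by Rule 6.* Call $p$ *covered* if
$$\operatorname{dist}(X,p)+c_p\le R(X)$$
for some coalition $X$. A covered packet stays covered. We show that each raise by Rule 6 newly covers packets with $\sum x_pc_p\ge\rho/8$.

The coalition $D$ shares weight at least $1$ with the others, and Rule 2 does not apply. Hence another coalition is within distance $\rho$. For $t\in[\rho,2\rho]$, let $B_t$ have the largest radius among the coalitions other than $D$ within distance $t$ of $D$. Rule 3 does not apply, so $R(B_t)<\rho$ and $B_t$ is supported.

From the packets that support $B_t$, remove those held by $D$, and then remove the expensive ones. Rules 4 and 5 do not apply, so each removal takes weight less than $1/4$. The remaining set $F_t$ has weight more than $1/4$.

Each $p\in F_t$ has $c_p\le\rho$. It is held by $B_t$ and by some $B'\ne D$ with $R(B')>R(B_t)$. The choice of $B_t$ forces $\operatorname{dist}(D,B')>t$, so
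$$
\operatorname{dist}(D,p)\le t<\operatorname{dist}(D,p)+c_p. \tag{6}
$$
In particular $\operatorname{dist}(D,p)+c_p\le3\rho$, and $p$ is covered after the raise.

Call $t$ *exceptional* if some $Y\ne D$ satisfies
$$R(B_t)<R(Y)<\rho\quad\text{and}\quad\operatorname{dist}(D,Y)\le t+R(Y).$$
Fix the value $R=R(Y)$, and let $\tau$ be the distance from $D$ to the nearest coalition of radius $R$. Then $t\in[\tau-R,\tau)$. The exceptional values thus have total length at most $\rho/3+\rho/9+\dots=\rho/2$.

Suppose that $p\in F_t$ was covered before the raise, by a coalition $X$. Since $t\ge\rho$, (6) gives $X\ne D$. Also
$$\operatorname{dist}(D,X)\le t+c_p+\operatorname{dist}(X,p)\le t+R(X)\le5\rho.$$
Rule 3 does not apply, so $R(X)<\rho$. There are two cases.

* If $R(X)>R(B_t)$, then $Y=X$ shows that $t$ is exceptional.
* Otherwise $c_p\le R(X)\le R(B_t)<R(B')$. Since $\operatorname{dist}(D,B')\le t+c_p\le3\rho$, we also have $R(B')<\rho$. Then $Y=B'$ shows that $t$ is exceptional.

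Thus, for a set of values $t$ of length at least $\rho/2$, all of $F_t$ is newly covered. By (6), a packet $p$ belongs to $F_t$ only for $t$ in an interval of length $c_p$. Integrating over $t$ gives $\sum x_pc_p\ge\frac14\cdot\frac\rho2$ over the newly covered packets, as claimed. The raises by Rule 6 therefore have $\sum\rho\le8\,c\cdot x$.

Both bounds hold for every initial segment of the run. Since $\rho\ge R_0$, there are finitely many raises and hence finitely many phases. The procedure ends with one coalition, and (5) gives $c(Z)\le11KR_0+33\cdot14\,c\cdot x$. ∎

## VI. Conclusion

We determined how far packet-splitting can compensate for small merges, when the classes are fixed in advance and coded separately. For every fixed $k\ge2$, the worst-case fraction of the coding gain that is retained lies between $1/466$ and $4/5$, and the worst-case ratio of sum-rates is $1+\Theta(1/k)$. The loss persists for merges of linear size, and it first appears at four holders per packet. The exact constants remain open. Our lower bounds do not cover schemes that code across classes or that split packets again inside a coalition.

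## Appendix A: Proofs of Lemmas III.1 and III.2

Let $\mathcal W$ partition a set containing $X$, and let $\mathcal W|_X$ be the partition it induces on $X$. Let $\mathcal W'$ be obtained by fusing the parts that meet $X$. By (2) and monotonicity of the overlap,
$$
\Delta(\mathcal W)\ge\Delta(\mathcal W')+\Delta(\mathcal W|_X). \tag{7}
$$
If $X$ is $\lambda$-connected, this fusion does not increase the slack. Applying it twice shows that two intersecting $\lambda$-connected sets have a $\lambda$-connected union.

*Proof of Lemma III.1:* By (7), it suffices to consider partitions $\mathcal W$ whose parts are unions of subfamilies $\mathcal F_i$ of $\mathcal F$. If $|\mathcal W|=1$, the slack is zero. Otherwise each $\mathcal F_i$ is proper, so $\Delta(\mathcal F_i)\le0$. Then (2) gives $\Delta(\mathcal W)=\Delta(\mathcal F)-\sum_i\Delta(\mathcal F_i)\ge0$. ∎

*Proof of Lemma III.2:* A partition of $\varphi(S)$ pulls back to a partition of $S$ with the same number of parts and no larger overlap. So the image of a $\lambda$-connected set is $\lambda$-connected.

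Replay the merges in the second system, keeping the image of each current coalition inside one coalition. When the first system joins $S_1,\dots,S_t$ into $S$, join the at most $t$ coalitions that contain their images. Each of them intersects the $\lambda$-connected set $\varphi(S)$, and together they cover it. Their union is therefore $\lambda$-connected. ∎

## Appendix B: Proof of Theorem V.1

The uncrossing and counting follow the method of Jain [15]. The special role of three holders parallels the half-integrality of fractional matroid matchings [16]. Assume $g^\circ>0$ and take $\lambda=1$.

*Step 1: removing surplus holders.* For each packet $p$ and each nonempty subset $e$ of its holders, introduce a piece of weight $z_{p,e}\ge0$ that is held only by $e$. Require $\sum_ez_{p,e}=1/g^\circ$. Among the choices under which $\mathcal K$ is $1$-connected, take one that minimizes $\sum z_{p,e}(|e|-1)$. These choices form a nonempty compact set. We claim that the partition into singletons has slack zero.

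Let $\mathcal W$ be a partition of slack zero with the most parts, and suppose it has a part $X$ with $|X|\ge2$. By (2), every nontrivial partition of $X$ has positive slack. In particular, some piece $(p,e)$ of positive weight has two holders $i,j\in X$. By (7), every partition of $\mathcal K$ that separates $i$ from $j$ has positive slack.

Move a small weight from $(p,e)$ to $(p,e\setminus\{j\})$. This affects only partitions that separate $i$ from $j$, so $\mathcal K$ stays $1$-connected. The objective decreases, which is a contradiction.

*Step 2: passing to a vertex.* Discard the pieces with one holder. Index the others by their holder sets $e$, with repetitions allowed. Put
$$b_z(S)=\sum_ez_e(|e\cap S|-1)^+.$$
Step 1 gives $b_z(\mathcal K)=K-1$. The partition into $S$ and singletons then gives $b_z(S)\le|S|-1$. So $z$ lies in the polytope
$$
B=\{z\ge0:\ b_z(\mathcal K)=K-1,\quad b_z(S)\le|S|-1\ \text{ for all nonempty }S\}.
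$$
It suffices to show that every vertex of $B$ is $2$-mergeable with gain $1$. Indeed, write $z$ as a convex combination of vertices and multiply by $g^\circ$. This gives classes of total gain $g^\circ$ that use each packet at most once. Restoring the removed holders only increases overlaps.

*Step 3: a merging order.* Let $z$ be a vertex, and discard the pieces of weight zero. Call $S$ *tight* if $b_z(S)=|S|-1$. A tight set is $1$-connected, since a partition $\mathcal W$ of it has overlap $b_z(S)-\sum_{X\in\mathcal W}b_z(X)\ge|\mathcal W|-1$.

Let $a_S$ be the vector with entries $(|e\cap S|-1)^+$. Each entry is supermodular in $S$. Hence, if tight sets $S$ and $T$ intersect, their union and intersection are tight and
$$a_S+a_T=a_{S\cup T}+a_{S\cap T}.$$

Let $\mathcal L$ be a maximal laminar family of tight sets. It contains $\mathcal K$ and all singletons, so it defines a merging order. Its vectors span those of all tight sets. Otherwise, take a tight $T$ with $a_T$ outside the span that crosses the fewest members of $\mathcal L$. By maximality it crosses some $S\in\mathcal L$. Both $S\cup T$ and $S\cap T$ cross fewer members, so the identity puts $a_T$ in the span.

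*Step 4: all merges are pairwise.* Let a nonsingleton $S\in\mathcal L$ have $k_S\ge2$ children. Let $m_{S,e}$ be one less than the number of children that $e$ meets, or zero if it meets none. Subtracting the children's equations from that of $S$ gives
$$
\sum_em_{S,e}z_e=k_S-1. \tag{8}
$$
The column of $e$ sums to $|e|-1\le2$. Since $z$ is a vertex, Step 3 shows that the columns are linearly independent.

Suppose $m_{S,e}\ge1$, so that $e$ meets two children $X$ and $X'$. Then
$$b_z(X\cup X')\ge|X\cup X'|-2+z_e,$$
so $z_e\le1$. If $z_e=1$, then $X\cup X'$ is tight. Maximality of $\mathcal L$ gives $S=X\cup X'$, so $k_S=2$ and $e$ is the only piece in equation (8).

Let $F$ be the set of pieces with $z_e<1$, and let $\mathcal R$ be the set of rows in which they occur. Every row outside $\mathcal R$ contains a piece of weight $1$ and so has $k_S=2$. A row in $\mathcal R$ contains only pieces of $F$. Thus $\sum_em_{S,e}>k_S-1$ in that row, and by integrality this sum is at least $k_S$. Linear independence gives $|F|\le|\mathcal R|$. Therefore
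$$
\sum_{S\in\mathcal R}k_S\le2|F|\le2|\mathcal R|,
$$
and every $k_S$ equals $2$. ∎
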